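\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\rs}{\rho^{\star}}

\title{Spurious AntiBenford Subgraphs:\\ Optimal Density Thresholds for Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the leading digits of the transactions in an $n$-node network are independent samples from Benford's law. Chen and Tsourakakis proved that, with high probability, all induced subgraphs of average degree at least $C\eps^{-2}\log n$ then obey the law up to a factor $1\pm\eps$. Their bound ignores the topology. We study the following question:
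\begin{quotation}
\noindent In a given network, how dense can a subgraph be and still violate Benford's law by chance?
\end{quotation}
We give two answers. First, $\log n$ can be replaced by an explicit parameter $\kappa(G)\le\log_2 n$, which can be approximated in near-linear time. For fixed $\eps$ the new bound is optimal up to a constant factor on \emph{every} simple graph with large $\kappa(G)$. Second, on every multigraph the best possible accuracy above density $t$ is given, up to an additive $O(t^{-1/4}\sqrt{\log t})$, by an allocation problem in which each node holds one exponential random budget. This yields sharp constants. For example, on every $\Delta$-regular simple graph with $\log\Delta\gg\sqrt{\log n}$ the threshold is $(2+o(1))\log\Delta/I_\eps$, where $I_\eps$ is an explicit relative entropy.
\end{abstract}

\section{Introduction}

Under Benford's law, a number has leading digit $d\in\{1,\dots,9\}$ with probability $p_d=\log_{10}(1+1/d)$. The rarest digit has probability $\delta=p_9=0.0457\ldots$. Auditors treat departures from this law as a reason for closer inspection. Chen and Tsourakakis~\cite{CT} carried the idea over to transaction networks, where they search for dense subgraphs with atypical digits. The search ranges over exponentially many subgraphs, so one needs to know what it would find in an honest network.

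Let $G=(V,E)$ be a loopless multigraph with $n$ nodes and $m$ edges. Throughout, we assume the null hypothesis that the edges carry independent digits with law $p$. For $S\subseteq V$, let $E(S)$ be the set of induced edges, $e(S)=|E(S)|$, and let $X_{S,d}$ count the induced edges with digit $d$. The density of $S\neq\emptyset$ is $\rho(S)=e(S)/|S|$, and $\rs=\max_S\rho(S)$. For $0<\eps\le1$, call $S$ \emph{$\eps$-deviant} if $e(S)>0$ and
\[
|X_{S,d}-p_de(S)|\ge\eps p_de(S)\quad\text{for some digit }d.
\]
Let $\tau_\eps(G)$ be the largest average degree $2\rho(S)$ of an $\eps$-deviant set, or $0$ if there is none. The main theorem of~\cite{CT} says that with high probability (whp)
\begin{equation}\label{eq:CT}
\tau_\eps(G)<\frac{36\log n}{\delta\eps^2}.
\end{equation}
From this, the authors informally derive $\rs$ as a null benchmark for their anomaly score
\[
\psi(S)=\frac1{|S|}\sum_{d=1}^9\frac{(X_{S,d}-p_de(S))^2}{p_de(S)}\qquad(\psi(S)=0\text{ if }e(S)=0).
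\]
The order $\log n$ is correct for the complete graph. An analyst, however, has one particular network to examine.

\begin{tcolorbox}
\begin{problem}\normalfont
Given $G$, determine the typical value of $\tau_\eps(G)$ under the null hypothesis.
\end{problem}
\end{tcolorbox}

We make the following contributions. Write $\kl(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$ and $I_\eps=\kl((1+\eps)\delta,\delta)$.

\smallskip
$\bullet$ {\bf The right order on every graph.} We define a combinatorial parameter $\kappa(G)\le\log_2n$ and show that it can replace $\log n$ in~\eqref{eq:CT}, up to a constant factor (Theorem~\ref{th:upper}). For every sequence of simple graphs with $\kappa\to\infty$ and every fixed $\eps$, whp both $\tau_\eps$ and $\max_S\psi(S)$ are $\Theta(\kappa)$ (Theorem~\ref{th:lower}).

\smallskip
$\bullet$ {\bf An asymptotically exact answer on every multigraph.} Our main result, Theorem~\ref{th:transfer}, trades the random digits on the edges for exponential budgets on the nodes, with no loss in the leading constant. It identifies the best accuracy $\eps$ that holds above a given density (Corollary~\ref{cor:exact}).

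\smallskip
$\bullet$ {\bf The sharp constant.} Every simple graph with $\rs\to\infty$ has $\tau_\eps\ge(2-o(1))\log\rs/I_\eps$ whp. Equality holds for all nearly regular graphs without small dense sets (Theorem~\ref{th:sharp}). No symmetry or expansion is assumed.

\smallskip
$\bullet$ {\bf An algorithm.} A constant-factor approximation of $\kappa(G)+1$ can be computed in $O((n+m)\log n)$ time (Proposition~\ref{prop:alg}).

\smallskip
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\spara{Scan statistics on graphs.} The proof of~\eqref{eq:CT} is a union bound over all node sets, as is the usual null analysis of scan tests for a planted community~\cite{AV}. Wang, Neill and Chen~\cite{WNC} calibrate scans of node $p$-values to the given graph. We know of no later improvement of~\eqref{eq:CT} that is tight for general graphs.

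\spara{Dense subgraphs of random graphs.} Using the relative entropy form of the Chernoff bound in the argument of~\cite{CT} gives $\tau_\eps\le(2+o(1))\log n/I_\eps$. This is attained on $K_n$ by a theorem of Balister, Bollob\'as, Sahasrabudhe and Veremyev~\cite{BBSV}, who determine the quasi-clique number of $G(n,q)$ up to two values. Theorem~\ref{th:sharp} extends the leading term of their result from $K_n$ to a large class of host graphs.

\spara{Random signings and Bernoulli processes.} Bilu and Linial~\cite{BL} control the discrepancy of a signing of a bounded-degree graph by counting connected sets, and we borrow this device. The expected spectral norm of a randomly signed graph is known up to constants~\cite{Latala}; see~\cite{Meller} for the recent extension to general weights and entries. Many disjoint small dense blocks are a familiar obstruction in that literature, and they appear here as well. The norm is at least of order $\sqrt\Delta$, where $\Delta$ is the maximum degree, so it does not detect thresholds of order $\log\Delta$. The Bernoulli theorem~\cite{BedLat,LZ} describes suprema of general sums of random signs, in terms of chaining and up to constant factors.

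\spara{Spread measures and planting.} The last step of our proof of Theorem~\ref{th:transfer} adapts the posterior resampling proof, due to Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}, of the spread lemma~\cite{ALWZ,FKNP}. Truncated second moments of this kind give sharp thresholds for dense subgraphs planted in $G(n,q)$~\cite{MNSSZ}. Passing from vertex spread to edge spread, up to constants, is used in~\cite{PSSS}. We need both directions with the exact exponent. The direction from edges to nodes is modelled on Edmonds' greedy vectors~\cite{Edmonds} and Frank's sandwich theorem~\cite{Frank}. Our set function is not submodular, and Lemma~\ref{lem:linear} supplies a substitute.

\spara{Theoretical preliminaries.} Logarithms are natural unless a base is shown. Note that $2^{-4.5}<\delta<2^{-4}$ and $\log(1/\delta)<3.1$. We use the following standard facts.
\begin{itemize}
\item \emph{Chernoff bounds.} If $X\sim\mathrm{Bin}(k,q)$, then $\Prob{k\,\kl(X/k,q)\ge x}\le2\eu^{-x}$ and $\Prob{X\le kq/2}\le\eu^{-kq/8}$. Also $\kl(x,q)\ge2(x-q)^2$, and $I_\eps\ge\delta\eps^2/3$ for $\eps\le1$.
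\item \emph{Hoeffding's bounds}~\cite{Hoeffding}. A centered variable $Y$ with values in an interval of length $1$ has $\log\E\,\eu^{\theta Y}\le\theta^2/8$. A sum of $k$ independent such variables exceeds $\sqrt{kx/2}$ in absolute value with probability at most $2\eu^{-x}$.
\item \emph{Connected sets}~\cite{BCKL}. If every node has at most $D$ neighbors, then each node lies in at most $(\eu D)^{k-1}$ connected $k$-sets.
\item \emph{Minimax}~\cite{Sion}. Let $f(x,\beta)$ be continuous on a product of convex sets, concave in $x$ and convex in $\beta$. If $x$ ranges over a compact set, then $\max_x\inf_\beta f=\inf_\beta\max_xf$.
\end{itemize}

\section{Spurious AntiBenford Subgraphs}\label{sec:main}

\subsection{Replacing $\log n$}

Two configurations give chance many independent attempts at producing a dense deviant set. We will see that, up to constants, they are the only ones.

\begin{definition}
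Let $t\ge1$ be an integer. A \emph{$t$-fan} is a pair of disjoint nonempty sets $A,B\subseteq V$ such that $|A|\ge2^t|B|$ and every node of $A$ has at least $t$ edges to $B$. A \emph{$t$-packing} consists, for some $k$, of at least $2^{tk}$ pairwise disjoint $k$-sets of density at least $t$. Let $\kappa(G)$ be the largest $t$ for which $G$ has a $t$-fan or a $t$-packing, or $0$ if there is no such $t$.
\end{definition}

Clearly $\kappa(G)\le\log_2n$. Section~\ref{sec:examples} shows that it can be far smaller.

\begin{theorem}\label{th:upper}
Let $G$ be a multigraph and $t>\kappa(G)$ an integer. With probability at least $1-\eu^{-3t}$,
\[
\tau_\eps(G)<\frac{100\,t}{\delta\eps^2}\quad\text{for all }\eps\in(0,1],\qquad\text{and}\qquad\max_S\psi(S)\le1000\,t.
\]
\end{theorem}

For an edge set $H$, put $J_d(H)=|H|\,\kl(x,p_d)$, where $x$ is the fraction of $H$ with digit $d$, and put $J_d(\emptyset)=0$. By convexity, $J_d$ is subadditive over disjoint sets and $J_d(H)\le3.1|H|$. Moreover,
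\begin{equation}\label{eq:deviant}
S\text{ is $\eps$-deviant}\quad\Longrightarrow\quad J_d(E(S))\ge I_\eps\,e(S)\text{ for some }d.
\end{equation}
Indeed, for $0\le u\le q\le\frac12$ we have $\kl(q-u,q)\ge\kl(q+u,q)$, by comparing second derivatives in $u$. The map $q\mapsto\kl((1+\eps)q,q)$ is convex, nonnegative and vanishes at $0$, so it is nondecreasing.

We split the graph with the following procedure, which we call \emph{$t$-peeling}. Put $D=2^{9t}$ and start with $V_1=V_2=V$. As long as possible, delete from $V_1$ a node with fewer than $t$ edges to $V_2$, or delete from $V_2$ a node with fewer than $D$ neighbors in $V_1$. The peeling \emph{succeeds} if both sets become empty.

\begin{lemma}\label{lem:peel}
If $G$ has no $t$-fan, then $t$-peeling succeeds. If it succeeds, there is a partition $E=E_1\cup E_2$ such that $|E_1\cap E(S)|\le t|S|$ for all $S$, and every node has at most $D$ neighbors in $(V,E_2)$.
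\end{lemma}

\begin{proof}
Suppose that the peeling succeeds. When $u$ leaves $V_1$, put its edges to the current $V_2$ into $E_1$ and charge them to $u$. Each node is charged fewer than $t$ edges, which gives the bound on $E_1$. If an edge $uv$ is not in $E_1$, then $u$ was still in $V_1$ when $v$ left $V_2$. For each $v$ there are fewer than $D$ such neighbors $u$.

Suppose that the peeling gets stuck. Then $V_1$ and $V_2$ are both nonempty. If $|V_1\setminus V_2|\ge2^t|V_2|$, then $(V_1\setminus V_2,V_2)$ is a $t$-fan. Otherwise $V_1\cup V_2$ has at most $2^{t+1}|V_2|$ nodes and at least $D|V_2|/2$ adjacent pairs. So the underlying simple graph has a subgraph, on a node set $U$, of minimum degree at least $2^{8t-2}\ge t2^{t+5}$. Put each node of $U$ in $B$ independently with probability $2^{-t-2}$. Let $A$ consist of the nodes of $U\setminus B$ with at least $t$ neighbors in $B$. By the Chernoff bound, each node of $U$ lies in $A$ with probability at least $\frac78(1-\eu^{-1})>\frac12$. Hence $\E[|A|-2^t|B|]>0$, and some outcome is a $t$-fan.
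\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take the partition of Lemma~\ref{lem:peel}. Let $\mathcal C_k$ be the family of $k$-sets $U$ that are connected in $(V,E_2)$ and have $\rho(U)\ge t$. It is empty for $k=1$. A maximal disjoint subfamily has fewer than $2^{tk}$ members, and its union meets every member of $\mathcal C_k$. Therefore
\begin{equation}\label{eq:count}
|\mathcal C_k|\le2^{tk}\,k\,(\eu D)^{k-1}\le2^{13tk}\le\eu^{10tk}.
\end{equation}
So, except with probability $18\sum_{k\ge2}\eu^{-3tk}\le\eu^{-3t}$, we have $J_d(E_2\cap E(U))\le13t|U|$ for all $d$ and all $U\in\bigcup_k\mathcal C_k$. The same inequality holds trivially when $\rho(U)<t$. Split an arbitrary set $S$ into the components of $(S,E_2\cap E(S))$. Subadditivity gives
\[
J_d(E(S))\le3.1\,|E_1\cap E(S)|+13t|S|\le16.1\,t|S|.
\]
By~\eqref{eq:deviant}, $\tau_\eps\le32.2\,t/I_\eps<100t/(\delta\eps^2)$. Finally, $\psi(S)\le\sum_dJ_d(E(S))/(2p_d|S|)\le1000t$, since $\sum_d1/p_d<114$.
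\end{proof}

\subsection{From digits on edges to budgets on nodes}

We now turn to exact asymptotics. Changing the law of one digit from $p$ to $r$ costs $\KL(r\|p)=\sum_dr(d)\log(r(d)/p_d)$. We let the nodes pay for such changes on their own edges. For a vector $z$ indexed by nodes, write $z(T)=\sum_{v\in T}z_v$.

\begin{definition}
A \emph{plan} on $S$ assigns a digit distribution $r_e$ to each $e\in E(S)$. Given budgets $z\in[0,\infty)^S$, the plan is \emph{$z$-affordable} if
\[
\sum_{e\in E(T)}\KL(r_e\|p)\le z(T)\qquad\text{for all }T\subseteq S.
\]
In the \emph{node model}, the budgets $Z=(Z_v)_{v\in V}$ are independent exponential variables of mean $1$.
\end{definition}

A \emph{score} is a function $y$ on the digits with $\langle p,y\rangle=0$ and $\max y-\min y\le1$. Let $Y_e$ be the score of the digit of $e$, and define
\[
Y(S)=\sum_{e\in E(S)}Y_e,\qquad F(S,z)=\max\Big\{\sum_{e\in E(S)}\langle r_e,y\rangle:\ (r_e)\text{ is $z$-affordable}\Big\}.
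\]
For the $18$ scores $y=\pm(\mathbf 1_{\{d\}}-p_d)$ we have $Y(S)=\pm(X_{S,d}-p_de(S))$. Our main result says that the processes $Y(S)$ and $F(S,Z)$ reach the same levels on any family of dense sets. The error term does not depend on $n$ or on the maximum degree.

\begin{theorem}\label{th:transfer}
There is an absolute constant $C$ with the following property. Let $G$ be a multigraph, $y$ a score, $\mathcal F$ a family of node sets of density at least $1$, $b:\mathcal F\to[0,\infty)$, and $\alpha,\eta\in(0,\frac12]$. Put
\[
b^-(S)=(1-\eta)\,b(S)-\frac C\eta\log\Big(\frac{1+\log\rho(S)}{\alpha\eta}\Big)\sqrt{|S|\,e(S)}.
\]
If at least one of the two events
\[
\{\exists S\in\mathcal F:\ Y(S)\ge b(S)\},\qquad\{\exists S\in\mathcal F:\ F(S,Z)\ge b(S)\}
\]
has probability at least $\alpha$, then with $b^-$ in place of $b$ each of them has probability at least $1-\alpha$.
\end{theorem}

We need two lemmas. The first expresses $F$ as a Chernoff bound with one parameter per node. For $\beta\ge0$ let
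\[
g(\beta)=\max_r\{\langle r,y\rangle-\beta\,\KL(r\|p)\}.
\]
This function is nonnegative, convex, nonincreasing and $3.1$-Lipschitz, and $g(0)=\max y$. For $\beta>0$, the Gibbs variational principle and Hoeffding's bound give
\[
g(\beta)=\beta\log\E\,\eu^{Y_e/\beta}\le\frac1{8\beta}.
\]
For a vector $\beta$ indexed by nodes and an edge $e=uv$, put $\beta_e=\min(\beta_u,\beta_v)$.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
F(S,z)=\inf_{\beta\in[0,\infty)^S}\Big\{\langle\beta,z\rangle+\sum_{e\in E(S)}g(\beta_e)\Big\}.
\end{equation}
Moreover, $F$ is nondecreasing in $z$, $F(S,0)=0$, and for $c\in[0,1]$ and $z'\ge0$,
\begin{equation}\label{eq:cont}
F(S,cz)\ge cF(S,z),\qquad F(S,z+z')\le F(S,z)+\sqrt{e(S)z'(S)/2}.
\end{equation}
\end{lemma}

\begin{proof}
For an affordable plan and any $\beta$, put $U_x=\{v\in S:\beta_v>x\}$. Then
\[
\sum_e\big(\langle r_e,y\rangle-g(\beta_e)\big)\le\sum_e\beta_e\KL(r_e\|p)=\int_0^\infty\sum_{e\in E(U_x)}\KL(r_e\|p)\,dx\le\int_0^\infty z(U_x)\,dx=\langle\beta,z\rangle.
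\]
This proves ``$\le$'' in~\eqref{eq:dual}. For the converse, consider plans together with payments $x_{e,u},x_{e,v}\in[0,3.1]$ such that $x_{e,u}+x_{e,v}\ge\KL(r_e\|p)$ for each edge $e=uv$. These form a compact convex set. The maximum over this set of
\[
\sum_e\langle r_e,y\rangle+\sum_v\beta_v\Big(z_v-\sum_{e\ni v}x_{e,v}\Big)
\]
is the expression in braces in~\eqref{eq:dual}, because each edge is best paid for by its endpoint with smaller $\beta$. The infimum over $\beta$ is $-\infty$ unless each $v$ pays at most $z_v$. In that case the plan is affordable and the infimum is $\sum_e\langle r_e,y\rangle$. The minimax theorem now gives ``$\ge$''.

Monotonicity and $F(S,0)=0$ follow from the definition. The first part of~\eqref{eq:cont} follows from~\eqref{eq:dual} and $g\ge0$. Replacing each $\beta_v$ by $\min(\beta_v,K)$ in~\eqref{eq:dual} shows that $F(S,z+z')\le F(S,z)+Kz'(S)+e(S)/(8K)$. Optimizing over $K>0$ gives the second part.
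\end{proof}

For a probability law $\mu$ on $s$-subsets of $V$, write $\mu[T]=\mu\{S:S\supseteq T\}$ and $h(T)=-\log\mu[T]$. The second lemma shows that inside a typical $S$, the function $h$ has an approximate linear minorant that is exact on any prescribed short chain.

\begin{lemma}\label{lem:linear}
Let $s\ge2$ and let $\Gamma\subset\mathbb R$ be finite. The sets $S$ with the following property have $\mu$-measure at least $3/4$. For every $\beta\in\Gamma^S$ there is $z\in[0,\infty)^S$ such that $z(U)=h(U)$ for each level set $U=\{v\in S:\beta_v>x\}$, and
\[
z(T)\le h(T)+s\log(11|\Gamma|)\qquad\text{for all }T\subseteq S.
\]
\end{lemma}

\begin{proof}
Put $q(v\mid U)=\mu[U\cup\{v\}]/\mu[U]$ if $v\notin U$ and $\mu[U]>0$, and $q(v\mid U)=0$ otherwise. Then $\sum_vq(v\mid U)\le s$. For an ordering $\sigma=(v_1,\dots,v_s)$ of a set $S$ in the support of $\mu$, define
\[
z^\sigma_{v_i}=-\log q(v_i\mid\{v_j:j<i\})\ge0,\qquad w(\sigma)=\sum_{T\subseteq S}\exp\big(z^\sigma(T)-h(T)\big).
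\]
The vector $z^\sigma$ agrees with $h$ on the initial segments of $\sigma$. Fix a set of positions $\mathcal I\subseteq[s]$ and let $T=\{v_i:i\in\mathcal I\}$. By the chain rule,
\[
\mu(S)\exp\big(z^\sigma(T)-h(T)\big)=\prod_{i\notin\mathcal I}q(v_i\mid\{v_j:j<i\})\prod_{i\in\mathcal I}q(v_i\mid\{v_j:j<i,\ j\in\mathcal I\}).
\]
Summing the right side over $v_s$, then over $v_{s-1}$, and so on, gives at most $s^s$. Hence $\sum_S\mu(S)\sum_\sigma w(\sigma)\le(2s)^s\le(2\eu)^ss!$. By Markov's inequality, for sets $S$ of measure at least $3/4$ the average of $w$ over the orderings of $S$ is at most $4(2\eu)^s$.

Fix such an $S$ and any $\beta\in\Gamma^S$. The fraction of orderings along which $\beta$ is nonincreasing is the reciprocal of a multinomial coefficient, so it is at least $|\Gamma|^{-s}$. One of these orderings therefore has $w(\sigma)\le4(2\eu|\Gamma|)^s\le(11|\Gamma|)^s$. Take $z=z^\sigma$.
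\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
After rescaling $\eta$, it suffices to assume $\eta\le1/14$ and to prove the statement with $1-7\eta$ in place of $1-\eta$. From either hypothesis we extract a law on $\mathcal F$ together with budgets (Steps 1 and 2). We then plant this law in either model (Steps 3 and 4).

The \emph{type} of $S\in\mathcal F$ is $(s,\ell)$, where $s=|S|\ge2$ and $\ell=1+\lfloor\log\rho(S)\rfloor$. For each type put
\[
K=\eu^{\ell/2},\qquad N=2s\log\frac{100\,\ell}{\alpha\eta},\qquad\Gamma=\{0\}\cup\Big\{K(1+\eta)^{-j}:\ j\in\mathbb Z,\ 0\le j\le\frac{\ell}{\log(1+\eta)}\Big\}.
\]
Then $|\Gamma|\le3\ell/\eta$. Since $\sqrt{\rho(S)}\le K\le\sqrt{\eu\rho(S)}$, each of
\begin{equation}\label{eq:errors}
KN,\qquad e(S)/K,\qquad\sqrt{Ne(S)}/\eta
\end{equation}
is at most an absolute constant times $\eta^{-1}\log\big(\frac{1+\log\rho(S)}{\alpha\eta}\big)\sqrt{s\,e(S)}$.

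\spara{Step 1: a first moment bound.} We speak of the \emph{digit case} or the \emph{node case} according to which event is assumed to have probability at least $\alpha$. On that event, let the \emph{witness} be the first set that satisfies the inequality, in a fixed ordering of $\mathcal F$. Consider a type that the witness has with probability $\pi>0$. Let $\mu$ be the conditional law of the witness given this type, and define $h$ from $\mu$ as above. Note that $\sum_{T\subseteq V}\mu[T]x^{|T|}=(1+x)^s$.

In the node case, call an outcome \emph{bad} for this type if $(1-\eta)Z(T)>h(T)+N$ for some $T\subseteq V$. Since $\E\,\eu^{(1-\eta)Z(T)}=\eta^{-|T|}$, Markov's inequality bounds the probability of a bad outcome by $(1+1/\eta)^s\eu^{-N}$.

In the digit case, for $T\subseteq V$ and $\beta\in(\Gamma\setminus\{0\})^T$ put
\[
\Phi(T,\beta)=\sum_{e\in E(T)}\frac{Y_e-g(\beta_e)}{\beta_e}.
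\]
Call an outcome \emph{bad} if $\Phi(T,\beta)>h(T)+N$ for some such $T$ and $\beta$. Since $\E\,\eu^{\Phi(T,\beta)}=1$, this has probability at most $|\Gamma|^s\eu^{-N}$.

Both bounds are at most $(\alpha/(100\ell))^s$, and these numbers sum over all types to less than $\alpha/4$. The probabilities $\pi$ sum to at least $\alpha$. So we can fix a type for which bad outcomes have probability at most $\pi/4$. Call a set in the support of $\mu$ \emph{attained} if it is the witness for some outcome that is not bad. The attained sets have $\mu$-measure at least $3/4$.

\spara{Step 2: budgets.} We find a family $\mathcal G$ in the support of $\mu$ with $\mu(\mathcal G)\ge1/2$, and vectors $z_S\in[0,\infty)^S$ for $S\in\mathcal G$, such that
\begin{align}
z_S(T)&\le h(T)+N\qquad\text{for all }T\subseteq S,\label{eq:spread}\\
F(S,z_S)&\ge(1-\eta)\,b(S)-KN-4e(S)/K.\label{eq:value}
\end{align}
In the node case, let $\mathcal G$ consist of the attained sets. Let $z_S$ be the restriction of $(1-\eta)Z$ to $S$, at an outcome that is not bad and has witness $S$. Then \eqref{eq:spread} holds, and \eqref{eq:value} follows from~\eqref{eq:cont}.

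In the digit case, let $\mathcal G$ consist of the attained sets that have the property in Lemma~\ref{lem:linear}. Fix $S\in\mathcal G$ and an outcome that is not bad and has witness $S$. Let $\mathcal P$ be the compact convex set of nonnegative vectors satisfying~\eqref{eq:spread}.

Given $\beta\in[0,\infty)^S$, round it to $\beta'\in\Gamma^S$ as follows. Entries below $1/K$ become $0$, entries above $K$ become $K$, and all other entries are rounded up. The rounding is monotone, so it commutes with minima. The properties of $g$ give
\[
\beta'_v\le(1+\eta)\beta_v,\qquad g(\beta'_e)\le g(\beta_e)+4/K.
\]
Let $z$ be the vector that Lemma~\ref{lem:linear} provides for $\beta'$. It lies in $\mathcal P$, since $s\log(11|\Gamma|)\le N$. Put $U_x=\{v\in S:\beta'_v>x\}$. Edges with $\beta'_e=0$ satisfy $Y_e\le g(\beta'_e)$, so
\[
Y(S)-\sum_{e\in E(S)}g(\beta'_e)\le\int_0^K\Phi(U_x,\beta')\,dx\le\int_0^K\big(h(U_x)+N\big)\,dx=\langle\beta',z\rangle+KN.
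\]
Since $Y(S)\ge b(S)$, we have found for every $\beta$ a vector $z\in\mathcal P$ with
\[
(1+\eta)\Big(\langle\beta,z\rangle+\sum_{e\in E(S)}g(\beta_e)\Big)\ge b(S)-KN-4e(S)/K.
\]
The expression in large parentheses is affine in $z$. It is convex in $\beta$, because $g(\beta_{uv})=\max(g(\beta_u),g(\beta_v))$. By the minimax theorem, one vector $z_S\in\mathcal P$ works for all $\beta$. Now \eqref{eq:dual} gives~\eqref{eq:value}.

In both cases, let $\nu$ be $\mu$ conditioned on $\mathcal G$. By~\eqref{eq:spread},
\begin{equation}\label{eq:nu}
\nu[T]\le2\mu[T]\le\exp\big(2N-z_S(T)\big)\qquad\text{whenever }T\subseteq S\in\mathcal G.
\end{equation}

\spara{Step 3: planting.} Choose either model as the target, and let $P$ be its product law. The \emph{coordinates of $T$} are the edges of $E(T)$ in the digit model and the nodes of $T$ in the node model. For $S\in\mathcal G$ we define a product law $Q_S$ that differs from $P$ only on the coordinates of $S$.
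\begin{itemize}
\item In the node model, add $(1-\eta)z_{S,v}$ to the budget of each $v\in S$.
\item In the digit model, take a plan $(r_e)$ attaining $F(S,z_S)$, and give each $e\in E(S)$ the law $r'_e=(1-6\eta)r_e+6\eta p$.
\end{itemize}
For $T\subseteq S$, let $L_{S,T}$ be the likelihood ratio of $Q_S$ to $P$ on the coordinates of $T$, and let $L_S=L_{S,S}$. We claim that
\begin{equation}\label{eq:renyi}
\E_{Q_S}\big[L_{S,T}^{\,\eta}\big]\le\exp\big(\eta(1-\eta)z_S(T)\big).
\end{equation}
In the node model, $L_{S,T}\le\exp((1-\eta)z_S(T))$ pointwise. In the digit model, we use the inequality
\[
x^{1+\eta}-1-(1+\eta)(x-1)\le\eta(1+\eta)\delta^{-\eta}\,(x\log x-x+1)\qquad(0\le x\le1/\delta).
\]
It holds because both sides and their derivatives vanish at $x=1$, and the second derivatives are ordered. Put $x=r'_e(d)/p_d$ and average over $d\sim p$. By convexity, $\KL(r'_e\|p)\le(1-6\eta)\KL(r_e\|p)$. Also $(1+\eta)\delta^{-\eta}(1-6\eta)\le\eu^{-1.9\eta}\le1-\eta$. Hence
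\[
\sum_dr'_e(d)\Big(\frac{r'_e(d)}{p_d}\Big)^{\eta}\le1+\eta(1-\eta)\KL(r_e\|p).
\]
Multiplying over $e\in E(T)$ and using affordability proves~\eqref{eq:renyi}.

Now draw $S\sim\nu$ and then $W\sim Q_S$. Given $W$, draw $S'$ from the posterior law of $S$, conditionally independently of $S$. Obtain $W^\circ$ from $W$ by resampling the coordinates of $S$ afresh from $P$. Then $(S',W)$ has the same law as $(S,W)$, while $W^\circ$ has law $P$ and is independent of $S$. Put $T=S\cap S'$. We show that
\begin{equation}\label{eq:overlap}
\Prob{z_{S'}(T)>2N/\eta^2}\le3\cdot2^s\eu^{-N}.
\end{equation}

Let $\bar L=\sum_S\nu(S)L_S$, which is the density of $W$ with respect to $P$. The triple $(S,S',W)$ has density $\nu(S)\nu(S')L_SL_{S'}/\bar L$. Consider the conditions
\[
\bar L(W)>\eu^{-N},\qquad L_{S',U}(W)\le\exp\big((1-\eta)z_{S'}(U)+N/\eta\big)\quad\text{for all }U\subseteq S'.
\]
The first fails with probability at most $\eu^{-N}$. The second fails with probability at most $2^s\eu^{-N}$, by~\eqref{eq:renyi} and Markov's inequality. For fixed $S$ and $S'$, write $L_{S'}=L_{S',T}L'$, where $L'$ is the likelihood ratio on the remaining coordinates of $S'$. None of these is a coordinate of $S$, so $\E_P[L_SL']=1$. Thus the probability that both conditions hold and $z_{S'}(T)>2N/\eta^2$ is at most
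\[
\eu^N\sum_{S'}\nu(S')\sum_{\substack{U\subseteq S'\\ z_{S'}(U)>2N/\eta^2}}\nu[U]\exp\big((1-\eta)z_{S'}(U)+N/\eta\big)\le2^s\exp(3N-N/\eta)\le2^s\eu^{-N},
\]
where we used~\eqref{eq:nu}. This proves~\eqref{eq:overlap}.

\spara{Step 4: removing the planted set.} Suppose that $z_{S'}(T)\le2N/\eta^2$. Among the coordinates of $S'$, the samples $W$ and $W^\circ$ can differ only on those of $T$.

In the node model, almost surely $W\ge(1-\eta)z_{S'}$ on $S'$. So $W^\circ+z_{S'}\mathbf 1_T\ge(1-\eta)z_{S'}$ on $S'$, and \eqref{eq:cont} gives
\[
F(S',W^\circ)\ge(1-\eta)F(S',z_{S'})-\sqrt{Ne(S')}/\eta.
\]

In the digit model, let $Y$ and $Y^\circ$ denote the score sums under $W$ and $W^\circ$. By Hoeffding's inequality, the following hold except with probability $4\cdot2^s\eu^{-N}$. For all $U\subseteq S'$, the sum $Y(U)$ is within $\sqrt{Ne(U)/2}$ of its mean under $Q_{S'}$. For all $U\subseteq S$, we have $|Y^\circ(U)|\le\sqrt{Ne(U)/2}$. Under $Q_{S'}$ the mean of $Y(S')$ is $(1-6\eta)F(S',z_{S'})$, and the mean of $Y(U)$ is at most $F(U,z_{S'})\le\sqrt{e(U)z_{S'}(U)/2}$. Applying these facts with $U=S'$ and $U=T$,
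\[
Y^\circ(S')=Y(S')-Y(T)+Y^\circ(T)\ge(1-6\eta)F(S',z_{S'})-(3+1/\eta)\sqrt{Ne(S')}.
\]

In either model the total failure probability is at most $7\cdot2^s\eu^{-N}\le\alpha$. Since $W^\circ$ has law $P$ and $S'\in\mathcal F$, the theorem follows from \eqref{eq:value} and the bounds on~\eqref{eq:errors}.
\end{proof}

For $2\le t\le\rs$, the realized accuracy above density $t$ is
\[
\hat\eps(G,t)=\max_{S:\,\rho(S)\ge t}\ \max_d\Big|\frac{X_{S,d}}{p_de(S)}-1\Big|.
\]
Thus $\tau_\eps(G)<2t$ if and only if $\hat\eps(G,t)<\eps$. Let the number $\eps^\star(G,t)$ be a median of
\[
\max_{S:\,\rho(S)\ge t}\ \ \max_{(r_e)\ Z\text{-affordable on }S}\ \ \max_d\Big|\frac{\sum_{e\in E(S)}r_e(d)}{p_de(S)}-1\Big|.
\]

\begin{corollary}\label{cor:exact}
For every multigraph $G$ and every $2\le t\le\rs$, with probability at least $1-19/t$,
\[
|\hat\eps(G,t)-\eps^\star(G,t)|\le C'\,t^{-1/4}\sqrt{\log t},
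\]
where $C'$ is an absolute constant.
\end{corollary}

\begin{proof}
Both quantities lie in $[0,1/\delta]$, so we may assume that $t$ is large. Apply Theorem~\ref{th:transfer} with $\mathcal F=\{S:\rho(S)\ge t\}$, $\alpha=1/t$ and $\eta=t^{-1/4}\sqrt{\log t}$. Use the $18$ scores $\pm(\mathbf 1_{\{d\}}-p_d)$, and $b(S)=xp_de(S)$ with $0\le x\le1/\delta$. Then $b^-(S)\ge(x-c\eta)p_de(S)$ for an absolute constant $c>0$.

For $x=\eps^\star$, the node event has probability at least $1/36\ge\alpha$ for one of the scores. So $\hat\eps\ge\eps^\star-c\eta$ with probability at least $1-\alpha$. Next take $x=\eps^\star+2c\eta$; if this exceeds $1/\delta$, there is nothing more to prove. If the digit event had probability at least $\alpha$ for some score, the maximum in the node model would exceed its median with probability at least $1-\alpha>1/2$. This is impossible, so $\Prob{\hat\eps\ge x}\le18\alpha$.
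\end{proof}

\subsection{The sharp constant and the optimality of $\kappa$}

In the next two theorems $G$ is simple, and asymptotic statements refer to an arbitrary sequence of graphs. If $t>0$ and $S$ is an inclusion-minimal set of density at least $t$ in a simple graph, then
\begin{equation}\label{eq:minimal}
e(T)\le(t+1)|T|\qquad\text{for all }T\subseteq S.
\end{equation}
For proper subsets this follows from minimality. For $T=S$, delete one node, which loses fewer than $|S|$ edges. We measure the presence of small dense sets by
\[
\lambda(G)=\max_{S\ne\emptyset}\min\Big\{\rho(S),\frac{\log n}{|S|}\Big\}\le\sqrt{\log n}.
\]

\begin{theorem}\label{th:sharp}
Fix $\eps\in(0,1]$. Let $G$ be simple, with maximum degree $\Delta$ and $\rs\to\infty$. Then whp
\[
(2-o(1))\frac{\log\rs}{I_\eps}\le\tau_\eps(G)\le2\,\frac{\log\Delta+4\lambda(G)+2}{I_\eps},
\]
and the lower bound is witnessed by a set with $X_{S,9}\ge(1+\eps)\delta e(S)$. In particular, if $\rs=\Delta^{1-o(1)}$ and $\lambda(G)=o(\log\Delta)$, then whp $\tau_\eps(G)=(2+o(1))\log\Delta/I_\eps$.
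\end{theorem}

\begin{proof}
There are at most $n(\eu\Delta)^k$ connected $k$-sets. So, with probability $1-O(1/n)$, every connected set $U$ and every digit $d$ satisfy
\[
J_d(E(U))\le\min\big\{2\log n+|U|(\log\Delta+2),\ 3.1\,e(U)\big\}\le|U|(\log\Delta+4\lambda+2).
\]
Summing over components and applying~\eqref{eq:deviant} gives the upper bound.

We prove the lower bound in the node model. Fix $\eps'\in(\eps,2)$ and put
\[
q=\frac{(\log\rs)^2}{\rs},\qquad x=\log\frac1q,\qquad t=\frac{x}{I_{\eps'}}-1.
\]
A densest set $S_0$ induces minimum degree at least $\rs$. The set $A=\{v\in S_0:Z_v\ge x\}$ contains each node of $S_0$ independently with probability $q$, and whp $|A|\ge q|S_0|/2$. The expected number of nodes of $A$ with fewer than $q\rs/2$ neighbors in $A$ is at most $q|S_0|\eu^{-q\rs/8}=o(q|S_0|)$. Hence whp $\rho(A)\ge q\rs/8\ge t$.

Take a minimal $S\subseteq A$ of density at least $t$. Let $r$ give mass $(1+\eps')\delta$ to the digit $9$ and be proportional to $p$ on the other digits, so that $\KL(r\|p)=I_{\eps'}$. By~\eqref{eq:minimal}, $I_{\eps'}e(T)\le x|T|\le Z(T)$ for all $T\subseteq S$. So the constant plan $r$ is affordable, and $F(S,Z)\ge\eps'\delta e(S)$ for the score $\mathbf 1_{\{9\}}-\delta$.

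Apply Theorem~\ref{th:transfer} to the sets of density at least $t$, with $b(S)=\eps'\delta e(S)$, $\alpha=1/t$ and $\eta=t^{-1/4}$. Whp one of these sets has $X_{S,9}\ge(1+\eps'-o(1))\delta e(S)\ge(1+\eps)\delta e(S)$. Letting $\eps'\downarrow\eps$ completes the proof.
\end{proof}

We can now show that Theorem~\ref{th:upper} has the right order on every simple graph.

\begin{theorem}\label{th:lower}
Let $G$ be simple with $\kappa=\kappa(G)\to\infty$. Then whp some set $S$ has $\rho(S)\ge\kappa/11$ and $X_{S,9}\ge2\delta e(S)$. Consequently, whp,
\[
\frac{2\kappa}{11}\le\tau_\eps(G)<\frac{100(\kappa+1)}{\delta\eps^2}\quad\text{for all }\eps\in(0,1],\qquad\frac{\delta\kappa}{11}\le\max_S\psi(S)\le1000(\kappa+1).
\]
\end{theorem}

\begin{proof}
If $\rs\ge2^{\kappa/4}$, apply Theorem~\ref{th:sharp} with $\eps=1$, noting that $I_1<0.02$. So assume $\rs<2^{\kappa/4}$ and put $j=\lfloor\kappa/10\rfloor$. For large $\kappa$ we have $2^{-\kappa/2}\le\delta^{j+1}\le\delta^j\le2^{-\kappa/3}$.

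Suppose that $G$ has a $\kappa$-packing by $k$-sets. Inside each member choose a minimal set of density at least $j$. By~\eqref{eq:minimal}, all its edges have digit $9$ with probability at least $\delta^{(j+1)k}\ge2^{-\kappa k/2}$. There are at least $2^{\kappa k}$ independent trials, so whp one succeeds.

Suppose instead that $G$ has a $\kappa$-fan $(A,B)$. For $B'\subseteq B$, let $A(B')$ be the set of nodes of $A$ with at least $j$ neighbors in $B'$. Choose a minimal nonempty $B'$ with $|A(B')|\ge2^\kappa|B'|$. Then $|B'|\ge j\ge2$. By minimality, removing any $v$ from $B'$ removes more than $2^\kappa$ nodes from $A(B')$. Each of them has exactly $j$ neighbors in $B'$, one of which is $v$. So the set $A'$ of nodes of $A$ with exactly $j$ neighbors in $B'$ has size at least $2^\kappa|B'|/j$.

Let $A''$ consist of the nodes of $A'$ whose $j$ edges to $B'$ all have digit $9$. Each node of $A'$ belongs to $A''$ independently with probability $\delta^j$. Put $M=\delta^j|A'|\ge2^{\kappa/2}|B'|/j$. Whp $|A''|\ge M/2$. Moreover,
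\[
|B'|=o(M),\qquad e(B')\le2^{\kappa/4}|B'|=o(M),\qquad\E\,e(A'')=\delta^{2j}e(A')\le\delta^j2^{\kappa/4}M=o(M).
\]
So whp the set $S=A''\cup B'$ has density $(1+o(1))j$, and a fraction $1-o(1)$ of its edges have digit $9$.

In every case the set we found is $\eps$-deviant for all $\eps\le1$, and it has $\psi(S)\ge\delta\rho(S)$. The upper bounds are Theorem~\ref{th:upper} with $t=\kappa+1$.
\end{proof}

\spara{Algorithm.} The parameter $\kappa$ can be estimated with the greedy algorithm for the densest subgraph, which finds a set of at least half the maximum density in linear time~\cite{Charikar}. For $t=1,2,\dots,\lfloor\log_2n\rfloor+1$, do the following.
\begin{enumerate}
\item Run $t$-peeling.
\item Keep each node independently with probability $\eu^{-13t}$, and run the greedy algorithm on the subgraph induced by the kept nodes.
\item If the peeling succeeded and the greedy algorithm found no set of density at least $2t$, return $t$.
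\end{enumerate}
If no round returns, output the last value of $t$.

\begin{proposition}\label{prop:alg}
On any multigraph, the algorithm runs in $O((n+m)\log n)$ time. With probability at least $0.99$, its output $\hat t$ satisfies $\kappa(G)/40<\hat t\le\kappa(G)+1$. In that case $t=40\hat t$ is admissible in Theorem~\ref{th:upper}.
\end{proposition}

\begin{proof}
Each round takes linear time. For $t=\kappa+1$ the peeling succeeds. By~\eqref{eq:count}, except with probability $\sum_{k\ge2}\eu^{-3tk}<0.003$, no member of $\bigcup_k\mathcal C_k$ is entirely kept. Every nonempty kept set $S$ then spans at most $t|S|$ edges of $E_1$ and fewer than $t|S|$ edges of $E_2$. So the algorithm returns in this round at the latest.

For $t\le\kappa/40$, the graph has a $40t$-fan or a $40t$-packing. Suppose that it has such a fan $(A,B)$ and that the peeling succeeds. At most $2^{9t}|B|\le|A|/2$ nodes of $A$ have an $E_2$-neighbor in $B$. So $A\cup B$ spans at least $20t|A|>t|A\cup B|$ edges of $E_1$, contradicting Lemma~\ref{lem:peel}. If the graph has such a packing, then one of its members is entirely kept, except with probability at most $\exp(-2^{21t})$. The greedy algorithm then finds density at least $20t$. The failure probabilities sum to less than $0.01$.
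\end{proof}

\section{Examples}\label{sec:examples}

All graphs in this section are simple, and $\eps$ is fixed. The bound~\eqref{eq:CT} is of order $\log n$ for each of them.

\spara{Networks with few hubs.} Suppose that all but $a$ nodes have degree at most $\Delta_0\ge1$. In a $t$-fan with $t>a$, every node of $A$ has a neighbor of degree at most $\Delta_0$ in $B$, so $2^t\le\Delta_0$. The members of a $t$-packing have more than $t$ nodes, so $2^{t^2}\le n$. Hence
\[
\kappa(G)\le\max\big\{a,\ \log_2\Delta_0,\ \sqrt{\log_2n}\big\},
\]
however large the hubs are.

\spara{Regular networks.} Let $G$ be $\Delta$-regular. Theorem~\ref{th:sharp} gives $\tau_\eps=(2+o(1))\log\Delta/I_\eps$ whenever $\log\Delta\gg\sqrt{\log n}$. The same holds for any $\Delta\to\infty$ if the girth $\gamma$ is at least $\log\log n$. Indeed, a set of density at least $10$ contains a subgraph of minimum degree at least $10$. By the Moore bound it has at least $3^{\gamma-2}>\log n$ nodes for large $n$, so $\lambda(G)\le10$. The threshold can therefore grow arbitrarily slowly with $n$.

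\spara{Both configurations are needed.} A disjoint union of cliques of order $\lceil\sqrt{\log n}\rceil$ has $\kappa=\Theta(\sqrt{\log n})$, although it has $t$-fans only for $t=O(\log\log n)$. The complete bipartite graph $K_{a,n-a}$ with $a=\lfloor\frac12\log_2n\rfloor$ has $\kappa=\Theta(\log n)$, although it has $t$-packings only for $t=O(\log\log n)$. By Theorem~\ref{th:lower}, their thresholds are $\Theta(\sqrt{\log n})$ and $\Theta(\log n)$ respectively.

\section{Conclusion}\label{sec:conclusion}

The density above which all subgraphs follow Benford's law depends on the structure of the network. Fans and packings determine its order, and the node model determines the attainable accuracy asymptotically. Two limitations remain. The two bounds on $\tau_\eps$ in Theorem~\ref{th:lower} match only for fixed $\eps$, and the lower one needs a simple graph: a perfect matching with sufficiently large multiplicities has $\kappa=\Theta(\log n)$ and whp no deviant set. Also, Corollary~\ref{cor:exact} covers all multigraphs but does not come with an efficient algorithm. It would be interesting to know whether $\eps^\star(G,t)$ can be approximated to within $o(1)$ in polynomial time.

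\end{document}
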